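\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\bsy}[1]{\boldsymbol{#1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bPhi}{\bsy{\Phi}}
\newcommand{\bphi}{\bsy{\phi}}
\newcommand{\sone}{\|\bsy{\sigma}\|_1}
\newcommand{\stwo}{\|\bsy{\sigma}\|_2}
\newcommand{\pf}{p_{\mathrm{fail}}}
\newcommand{\pe}{p_{\mathrm{err}}}
\newcommand{\SNR}{\mathrm{SNR}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{On the Cost of Adaptivity and the Noise Floor of\\ Simultaneous Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies joint support recovery by simultaneous orthogonal matching pursuit (SOMP) with the $\ell_1$ selection rule, from $K$ channels corrupted by Gaussian noise of unequal variances. The bound of Determe, Louveaux, Jacques and Horlin on the probability of failure contains the number $\cC_s$ of possible intermediate supports, and it requires a signal-to-noise ratio (SNR) above a constant floor. Under the same hypotheses, we replace $\log\cC_s$ by a term of order $\eta^2\log\cC_s$, where $\eta$ is at most the restricted isometry constant, and we obtain the best constant in the exponent. An example shows that the remaining term is necessary. Under the exact recovery condition, we remove this term altogether and lower the floor by replacing its constant $\sqrt{2/\pi}$ with a measure $\nu\le\eta$ of the correlation among the correct atoms. The new floor is asymptotically attained as $\nu\to0$. At a fixed margin above it, a number of channels logarithmic in the number of atoms suffices. The proofs compare SOMP with runs from which one correct atom is withheld.
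\end{abstract}

\section{Introduction}

In many sensing problems, several signals are built from the same few columns of a known matrix, and these columns have to be identified from noisy observations. Simultaneous orthogonal matching pursuit (SOMP) \cite{TGS} selects them one at a time. Its analysis under random noise is delicate because each decision reuses the noise that produced the earlier ones.

We first fix some vocabulary. We write $[n]=\{1,\dots,n\}$. The \emph{joint support} of a matrix is the set of indexes of its non-zero rows. The columns of the measurement matrix are called \emph{atoms}. An atom is \emph{correct} if its index lies in the joint support of the signals, and \emph{incorrect} otherwise.

\subsection{Objective and signal model}

We adopt the model of Determe, Louveaux, Jacques and Horlin \cite{DLJH}:
\begin{equation}
\bsy Y=\bPhi\bsy X+\bsy E,\qquad \bsy E=\bsy Z\,\mathrm{diag}(\bsy\sigma).
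\end{equation}
The matrices $\bPhi\in\R^{m\times n}$ and $\bsy X\in\R^{n\times K}$ are deterministic, and the atoms $\bphi_1,\dots,\bphi_n$ have unit $\ell_2$ norm. The entries of $\bsy Z\in\R^{m\times K}$ are independent standard normal variables, and $\bsy\sigma=(\sigma_1,\dots,\sigma_K)\ne\bsy0$ lists the noise standard deviations. The joint support $\cS$ of $\bsy X$ satisfies $2\le|\cS|<n$.

Fix $0\le s<|\cS|$. Our objective is to bound the probability $\pf$ that SOMP selects an incorrect atom in one of the iterations $0,\dots,s$. Put $\beta:=\sqrt{2/\pi}$ and $\cC_s:=\sum_{t=0}^s\binom{|\cS|}{t}$. The main result of \cite[Theorem~3]{DLJH} is
\begin{equation}\label{eq:old}
\pf\le n\,\cC_s\exp\left[-\frac{\Delta_0^2}{8\stwo^2}\right]
\quad\text{if}\quad
\Delta_0:=\Big(1-\frac1\Gamma\Big)\psi\tau_X-\beta\sone>0 .
\end{equation}
The parameters $\Gamma$, $\psi$ and $\tau_X$ describe the noiseless problem and are recalled in Section~\ref{sec:noiseless}.

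This bound has two limitations. Because of $\cC_s$, the number of channels it requires grows linearly with $s$. The authors of \cite{DLJH} regard this factor as suboptimal and report knowing no way around it. Because of $\beta\sone$, the bound says nothing about signals well below the noise level, however large $K$ is.

\subsection{Detailed contribution}

Let $\bsy P_A$ be the orthogonal projector onto the span of the atoms indexed by $A$. Our results involve the following quantities.
\begin{itemize}
\item $\mu:=\max_{i\in\cS,\,j\notin\cS}|\langle\bphi_i,\bphi_j\rangle|$ is the coherence between correct and incorrect atoms.
\item $\nu:=\max_{i\in\cS}\|\bsy P_{\cS\setminus i}\bphi_i\|_2$ measures the correlation among the correct atoms. We set $\rho:=\sqrt{1-\nu^2}$.
\item $\eta:=\max_{i\in\cS}\max_{l\notin\cS\setminus i}\|\bsy P_{\cS\setminus i}\bphi_l\|_2$ also accounts for the incorrect atoms. It is at most the restricted isometry constant of order $|\cS|$.
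\item $\tau:=\min_{i\in\cS}\sum_k|X_{i,k}|$, $\SNR:=\tau/(\sqrt K\stwo)$ and $\omega:=\sone/(\sqrt K\stwo)$ describe the signal and the noise, as in \cite{DLJH}.
\end{itemize}

Our first result (Theorem~\ref{thm:main}) needs only the hypotheses of \eqref{eq:old}. It replaces the constant $8$ by $4(1+\mu)$, and it gives
\begin{equation}\label{eq:intro1}
\pf\le n|\cS|^2\exp\left[-\frac{\big(\Delta_0-2\eta\stwo\sqrt{2\log\cC_s}\,\big)_+^2}{4(1+\mu)\stwo^2}\right].
\end{equation}

Our second result (Theorem~\ref{thm:erc}) assumes the exact recovery condition (ERC), which holds whenever one of the explicit values of $\Gamma$ given in \cite{DLJH} exceeds $1$. It contains no combinatorial term. It implies that $\pf\le\pe$ if $\alpha\,\SNR>\nu\omega$ and
\begin{equation}\label{eq:intro2}
K\ge 88\left(\frac{\alpha\,\SNR+2\omega}{\alpha^2\SNR^2-\nu^2\omega^2}\right)^2\log\frac{2n|\cS|^2}{\pe}.
\end{equation}
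Here $\alpha$, defined in \eqref{eq:alpha}, is at least the explicit values of $(1-1/\Gamma)\psi$ in \cite{DLJH}. In comparison, \eqref{eq:old} with those values requires $\alpha\,\SNR>\beta\omega$. In particular, no floor remains when the correct atoms are orthogonal, even if the incorrect ones are correlated with them.

Finally, Theorem~\ref{thm:sharp} shows that three features of these results cannot be improved: the constant $4(1+\mu)$, the order $\eta\sqrt{\log\cC_s}$ of the loss in \eqref{eq:intro1}, and the coefficient $1$ of $\nu\omega$ in the floor.

\subsection{Related work}

The closest work is \cite{DLJH}, which builds on the noiseless estimates of \cite{CH,DLJHerc,DLJHcorr}. An enumeration of intermediate supports also appears in the analysis of random signals by Gribonval \textit{et al.} \cite{GRSV}. For $K=1$, guarantees under Gaussian noise are given in \cite{Zhang,CW,AKN}.

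For the $\ell_2$ selection rule and white noise, Ben-Haim and Eldar \cite{BE} and, more recently, Zhang and Kim \cite{ZK} obtain bounds with no combinatorial factor under coherence assumptions. Both compare the signal with the full size of the noise. For instance, \cite[Theorem~1]{ZK} requires every non-zero row of $\bsy X$ to have $\ell_2$ norm above $2\|\bsy E\|_{2\to2}/(1-(2|\cS|-1)\mu_0)$, where $\mu_0<1/(2|\cS|-1)$ is the coherence of $\bPhi$. For large $K$, the root-mean-square amplitudes must then exceed twice the noise level. Recovery below the noise level is known to be possible with other estimators. For $\bPhi=\bsy I$ and white noise, Kolar, Lafferty and Wasserman \cite{KLW} prove this for the group Lasso and give a lower bound for all estimators.

Several of our tools have precedents. A greedy run restricted to $\cS$ is used in \cite{TG,FR,Joseph} to gain independence from \emph{random} incorrect atoms. Our atoms are fixed, and we also withhold each correct atom in turn, in the spirit of leave-one-out analyses such as \cite{MWCC}. Absorbing into the signal the noise that lies in the span of the correct atoms goes back to \cite{TGS,Zhang}, and Theorem~\ref{thm:erc}(a) is a direct adaptation of that idea. A selection penalty proportional to the restricted isometry constant was found by Bachoc, Blanchard and Neuvial \cite{BBN} for linear statistics in post-selection inference. Gaussian interpolation and integration by parts, used in Lemma~\ref{lem:interp}, are classical techniques.

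\subsection{Outline}

Section~\ref{sec:somp} defines SOMP, and Section~\ref{sec:prereq} collects the tools. Section~\ref{sec:noiseless} treats the noiseless problem. Section~\ref{sec:one} introduces the auxiliary runs and bounds the probability of a first error at a given iteration. The main theorems are in Section~\ref{sec:all}, and their sharpness is the subject of Section~\ref{sec:sharp}. The longer proofs are gathered in the Appendix.

\subsection{Conventions}

The $i$-th row of $\bsy X$, seen as a column vector, is $\bsy x^i\in\R^K$. We abbreviate $\cS\setminus\{l\}$ to $\cS\setminus l$, so that $\cS\setminus l=\cS$ if $l\notin\cS$. The matrix $\bPhi_A$ consists of the atoms indexed by $A$. Its range is $\mathcal R(\bPhi_A)$ and its pseudoinverse is $\bPhi_A^+$. We put $\bsy G:=\bPhi_\cS^\T\bPhi_\cS$. The norm $\|\cdot\|_{\infty\to\infty}$ is the largest $\ell_1$ norm of a row, and $\|\cdot\|_{2\to2}$ is the spectral norm. Lastly, $x_+:=\max(x,0)$, and $g$ is a standard normal variable.

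\section{Simultaneous orthogonal matching pursuit}\label{sec:somp}

For $A\subseteq[n]$ and $l\in[n]$, define
\[
\bsy u_l(A):=(\bsy I-\bsy P_A)\bphi_l,\qquad
\bsy c_l(A):=\bsy Y^\T\bsy u_l(A),\qquad
f_l(A):=\|\bsy c_l(A)\|_1 .
\]
Thus $\bsy c_l(A)$ lists the inner products of $\bphi_l$ with the columns of the residual $(\bsy I-\bsy P_A)\bsy Y$. SOMP starts from $\cS_0=\emptyset$ and, at iteration $t=0,1,\dots$, sets
\[
j_t\in\operatorname*{arg\,max}_{l\notin\cS_t}f_l(\cS_t),\qquad \cS_{t+1}=\cS_t\cup\{j_t\}.
\]
Ties go to the smallest index. The noiseless counterpart of $\bsy c_l(A)$ is $\bsy b_l(A):=(\bPhi\bsy X)^\T\bsy u_l(A)$. We call $A$ \emph{admissible} if $A\subseteq\cS$ and $|A|\le s$, so there are $\cC_s$ admissible sets. The argument $A$ is dropped when it is clear.

The part of an atom that is orthogonal to all other correct atoms plays a central role. For $l\in[n]$, we write
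\[
\bsy q_l:=(\bsy I-\bsy P_{\cS\setminus l})\bphi_l,\qquad \rho_l:=\|\bsy q_l\|_2\le1,\qquad \bsy w_l:=\bsy E^\T\bsy q_l .
\]
Note that $\rho=\min_{i\in\cS}\rho_i$.

\section{Technical prerequisites}\label{sec:prereq}

\subsection{Exact recovery condition and restricted isometries}

When $\bPhi_\cS$ has full column rank, put $\bsy a^j:=\bPhi_\cS^+\bphi_j$ for $j\notin\cS$, and
\begin{equation}\label{eq:alpha}
\theta:=\max_{j\notin\cS}\|\bsy a^j\|_1,\qquad \psi_*:=\|\bsy G^{-1}\|_{\infty\to\infty}^{-1},\qquad \alpha:=(1-\theta)\psi_* .
\end{equation}
The ERC \cite{Tropp} states that $\bPhi_\cS$ has full column rank and $\theta<1$. Let $\delta$ be the restricted isometry constant of order $|\cS|$, that is, the maximum of $\|\bPhi_A^\T\bPhi_A-\bsy I\|_{2\to2}$ over $|A|\le|\cS|$.

\begin{lem}\label{lem:rip}
We have $\max(\mu,\nu)\le\eta$. If $\delta<1$, then
\[
\eta\le\delta,\qquad \theta\le\frac{\delta|\cS|}{(1-\delta)\sqrt{|\cS|-1}},\qquad \psi_*\ge\frac{1-\delta^2}{1+\delta\sqrt{|\cS|}} .
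\]
\end{lem}

\subsection{Lipschitz functions of the noise}

We call $W$ \emph{$L$-subgaussian} if $\Ex e^{\lambda W}\le e^{\lambda^2L^2/2}$ for all real $\lambda$. This implies $\Pb[W\ge y]\le e^{-y^2/(2L^2)}$ for $y>0$. If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $F-\Ex F$ is $L$-subgaussian \cite[Theorem~5.5]{BLM}.

For fixed vectors $\bsy b,\bsy b',\bsy u,\bsy u'$, the function $\|\bsy b+\bsy E^\T\bsy u\|_1-\|\bsy b'+\bsy E^\T\bsy u'\|_1$ of $\bsy Z$ is Lipschitz for the Frobenius norm, with constant
\begin{equation}\label{eq:lip}
\stwo\max_\pm\|\bsy u\pm\bsy u'\|_2 .
\end{equation}
Indeed, adding $\bsy z$ to the $k$-th column of $\bsy Z$ changes it by at most $\sigma_k(|\langle\bsy u,\bsy z\rangle|+|\langle\bsy u',\bsy z\rangle|)=\sigma_k\max_\pm|\langle\bsy u\pm\bsy u',\bsy z\rangle|$. Summing over $k$ and using the Cauchy--Schwarz inequality gives \eqref{eq:lip}.

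\subsection{On the mean of the folded normal distribution}

Let $h(b,r):=\Ex|b+rg|$. This is a norm on $\R^2$. It is even in each variable, hence non-decreasing in $|b|$ and $|r|$. Moreover, $h(b,0)=|b|$ and $h(0,r)=\beta|r|$. For $r>0$, its partial derivatives $h_1:=\partial_bh$ and $h_2:=\partial_rh$ satisfy
\begin{equation}\label{eq:deriv}
h_1=\beta\int_0^{b/r}e^{-x^2/2}\,dx\in[-1,1],\qquad h_2=\beta e^{-b^2/(2r^2)},\qquad \partial_bh_1=h_2/r .
\end{equation}
For $\bsy v\in\R^K$, define
\[
N_r(\bsy v):=\sum_{k=1}^Kh(v_k,r\sigma_k),\qquad\text{so that}\qquad \Ex\|\bsy v+\bsy E^\T\bsy u\|_1=N_{\|\bsy u\|_2}(\bsy v).
\]
The map $(\bsy v,r)\mapsto N_r(\bsy v)$ is a seminorm, even in $\bsy v$ and non-decreasing in $r\ge0$. The triangle inequality for $h$ gives $N_r(\bsy v)\ge h(\|\bsy v\|_1,r\sone)$.

\begin{lem}\label{lem:fold}
(a) We have $h(b,r)\ge\beta\sqrt{b^2+r^2}$ and $h(b,1)\le\beta(1+b^2/2)$.

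(b) Let $(\bsy v_i)$ be a finite family in $\R^K$ and $\gamma:=\max_i\|\bsy v_i\|_1$. If $\sum_i|a_i|\le\theta\le1$, then
\[
\max_iN_\rho(\bsy v_i)-N_1\Big(\sum_ia_i\bsy v_i\Big)\ge h\big((1-\theta)\gamma,\rho\sone\big)-\beta\sone .
\]
\end{lem}

\section{Results on SOMP in the absence of noise}\label{sec:noiseless}

Let $\gamma_{\mathrm c}(A):=\max_{i\in\cS}\|\bsy b_i(A)\|_1$ and $\gamma_{\mathrm w}(A):=\max_{j\notin\cS}\|\bsy b_j(A)\|_1$. The hypotheses behind \eqref{eq:old} are that $\Gamma>1$ and that
\begin{equation}\label{eq:H}
\gamma_{\mathrm c}(A)\ge\Gamma\gamma_{\mathrm w}(A)\quad\text{and}\quad\gamma_{\mathrm c}(A)\ge\psi\tau_X\qquad\text{for every admissible }A .
\end{equation}
They depend on $\bsy X$ and may hold when the ERC fails. The explicit values offered in \cite{DLJH} are as follows: $\Gamma$ is the reciprocal of $\theta$ or of its upper bound in Lemma~\ref{lem:rip}, $\psi$ is the lower bound on $\psi_*$ in that lemma, and $\tau_X=\tau$. For these values, $\Gamma>1$ implies the ERC and
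\begin{equation}\label{eq:compare}
\Delta_0\le\alpha\tau-\beta\sone .
\end{equation}
We will use the standard identities that underlie these estimates.

\begin{lem}\label{lem:alg}
Let $\bPhi_\cS$ have full column rank, let $A$ be admissible, and put $B:=\cS\setminus A$. For $j\notin\cS$ and $l\in B$, we have $(\bsy G^{-1})_{ll}=\rho_l^{-2}$ and
\begin{equation}\label{eq:alg}
\bsy c_j=\bsy w_j+\sum_{i\in B}a^j_i\,\bsy c_i,\qquad\qquad
\bsy x^l+\rho_l^{-2}\bsy w_l=\sum_{i\in B}(\bsy G^{-1})_{li}\,\bsy c_i .
\end{equation}
\end{lem}

With $\bsy E=\bsy0$, these identities give $\bsy b_j=\sum_{i\in B}a_i^j\bsy b_i$, as well as $\gamma_{\mathrm w}\le\theta\gamma_{\mathrm c}$ and $\gamma_{\mathrm c}\ge\psi_*\tau$.

\section{Upper bounds on the probability of a first error at iteration $t$}\label{sec:one}

\subsection{On the dependence between the support and the noise}

For $l\in[n]$, run SOMP on the same data $\bsy Y$, but allow only the atoms indexed by $\cS\setminus l$. Let $A_t^{(l)}$, for $0\le t\le s$, be the supports of this auxiliary run. Let $\cF_l$ be the $\sigma$-field generated by $\bsy P_{\cS\setminus l}\bsy Z$.

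\begin{lem}\label{lem:loo}
Let $l\in[n]$ and $0\le t\le s$.
\begin{itemize}
\item[(a)] If $\cS_t\subseteq\cS\setminus l$, then $\cS_t=A_t^{(l)}$.
\item[(b)] The set $A_t^{(l)}$ is $\cF_l$-measurable. So is $\bsy d_l(A):=\bsy c_l(A)-\bsy w_l$, for each $A\subseteq\cS\setminus l$.
\item[(c)] The vector $\bsy w_l$ is independent of $\cF_l$, and its entries $w_{l,k}\sim\mathcal N(0,\rho_l^2\sigma_k^2)$ are independent.
\end{itemize}
\end{lem}

Hence, while a correct atom $\bphi_i$ is unselected and no error has occurred, the support is determined by the noise in $\mathcal R(\bPhi_{\cS\setminus i})$. Both $\bphi_i$ and the incorrect atoms have a component of norm at most $\eta$ in this space. The next lemma shows that the cost of the adaptive choice scales with the size of that component.

\begin{lem}\label{lem:select}
Let $\bsy U$ and $\bsy V$ be independent standard Gaussian vectors. Consider at most $J$ functions $W_\iota(\bsy U,\bsy V)$. Assume that each has mean zero, is $L$-Lipschitz in $(\bsy U,\bsy V)$, and is $L_0$-Lipschitz in $\bsy U$. For every index $\iota(\bsy U)$ that is a measurable function of $\bsy U$, and every $y>0$,
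\[
\Pb\left[W_{\iota(\bsy U)}(\bsy U,\bsy V)\ge L_0\sqrt{2\log J}+y\right]\le e^{-y^2/(2L^2)} .
\]
\end{lem}

\subsection{On the probability of a first incorrect selection}

Define the smallest expected gap between correct and incorrect atoms,
\begin{equation}
\Delta:=\min_{A\text{ admissible}}\Big(\max_{i\in\cS\setminus A}\Ex f_i(A)-\max_{j\notin\cS}\Ex f_j(A)\Big).
\end{equation}
All these expectations are taken for deterministic sets $A$. We also put
\[
Q(x):=\exp\left[-\frac{x_+^2}{4(1+\mu)\stwo^2}\right].
\]

\begin{thm}\label{thm:one}
Assume $\Delta>0$, let $0\le t\le s$, and put $J:=\binom{|\cS|}{t}$. The probability that the first incorrect selection of SOMP occurs at iteration $t$ is at most
\[
(n-|\cS|)\min\Big\{J\,Q(\Delta),\ |\cS|\,Q\big(\Delta-2\eta\stwo\sqrt{2\log J}\big)\Big\}.
\]
\end{thm}

\section{Upper bounds on the probability of an error during the first $s+1$ iterations}\label{sec:all}

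\subsection{Lower bounds on $\Delta$}

We have $\|\bsy b_l\|_1\le\Ex f_l\le\|\bsy b_l\|_1+\beta\sone$. As observed in \cite{DLJH}, \eqref{eq:H} therefore implies $\Delta\ge\Delta_0$. This estimate ignores the fact that folding also raises the metrics of the correct atoms.

Under the ERC, this gain can be kept. We have $\Ex f_i\ge N_\rho(\bsy b_i)$ for $i\in\cS\setminus A$, because $\|\bsy u_i\|_2\ge\rho$, and $\Ex f_j\le N_1(\bsy b_j)$ for $j\notin\cS$. Lemma~\ref{lem:fold}(b) and the noiseless case of Lemma~\ref{lem:alg} yield
\begin{equation}\label{eq:star}
\Delta\ge\Delta_*:=h\big(\alpha\tau,\rho\sone\big)-\beta\sone\ \ge\ \alpha\tau-\beta\sone .
\end{equation}

\subsection{A bound under the general hypotheses}

Summing Theorem~\ref{thm:one} over $t$, and using $\binom{|\cS|}{t}\le\cC_s$, proves our first main result.

\begin{thm}\label{thm:main}
If $\Delta>0$, then
\begin{equation}\label{eq:main}
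\pf\le(n-|\cS|)\min\Big\{\cC_s\,Q(\Delta),\ (s+1)|\cS|\,Q\big(\Delta-2\eta\stwo\sqrt{2\log\cC_s}\big)\Big\}.
\end{equation}
The gap $\Delta$ may be replaced by any positive lower bound, such as $\Delta_0$ under \eqref{eq:H} or $\Delta_*$ under the ERC.
\end{thm}

This compares with \eqref{eq:old} as follows.
\begin{itemize}
\item The first term alone always improves on \eqref{eq:old}, since $\mu\le1$. For small $\mu$, it nearly doubles the exponent.
\item Let $\mu<1$ and $\epsilon=(1+\mu)/2$. The inequality $(x-y)_+^2\ge\epsilon x^2-\frac{\epsilon}{1-\epsilon}y^2$, valid for $x,y\ge0$, shows that \eqref{eq:old} holds with $\cC_s$ replaced by $|\cS|^2\,\cC_s^{\,2\eta^2/(1-\mu)}$.
\item If $\delta\le|\cS|^{-1/2}$, then Lemma~\ref{lem:rip} and $\cC_s\le2^{|\cS|}$ give $2\eta\sqrt{2\log\cC_s}<2.36$. Adaptivity then costs at most $2.36\stwo$, whatever the value of $s$.
\end{itemize}

\subsection{A bound under the exact recovery condition}

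The ERC does not force $\eta^2\log\cC_s$ to be bounded. Nevertheless, it allows us to remove this term while keeping the whole gap $\Delta_*$.

We would like to apply Lemma~\ref{lem:fold}(b) to the vectors $\bsy d_i$, since each of them is independent of its own noise $\bsy w_i$. By \eqref{eq:alg}, however, $\bsy d_j$ is a combination of the vectors $\bsy d_i+\bsy w_i$. The next lemma removes the $\bsy w_i$ at the price of one centered error per correct atom. Each error can then be controlled along the auxiliary run that omits that atom.

\begin{lem}\label{lem:interp}
Assume the ERC. Let $j\notin\cS$, let $A$ be admissible, and put $B:=\cS\setminus A$ and $\kappa:=2+\sqrt{\pi/2}$. There are random variables $T_{ij}(A)$, $i\in B$, such that, for every realization of the noise,
\[
N_{\rho_j}\big(\bsy d_j(A)\big)\le N_1\Big(\sum_{i\in B}a_i^j\,\bsy d_i(A)\Big)+\sum_{i\in B}a_i^j\,T_{ij}(A),
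\]
and such that $T_{ij}(A)$ is $\kappa\stwo$-subgaussian conditionally on $\cF_i$.
\end{lem}

\begin{thm}\label{thm:erc}
Assume the ERC. For every $s<|\cS|$, the following bounds hold.
\begin{itemize}
\item[(a)] If $\alpha\tau>\beta\sone$, then
\[
\pf\le|\cS|(n-|\cS|)\exp\left[-\frac{(\alpha\tau-\beta\sone)^2}{4\stwo^2}\right].
\]
\item[(b)] If $\Delta_*=h(\alpha\tau,\rho\sone)-\beta\sone>0$, then
\[
\pf\le2n|\cS|^2\exp\left[-\frac{\Delta_*^2}{56\stwo^2}\right].
\]
\end{itemize}
\end{thm}

By \eqref{eq:compare}, part (a) covers every explicit instance of \eqref{eq:old} in \cite{DLJH}. It replaces $\cC_s$ by $|\cS|$ and doubles the exponent. Part (b) is the harder statement, and it reaches signals far below the noise level.

\subsection{Probability of failure as $K$ grows}

Under \eqref{eq:H}, let $\xi:=\Delta_0/(\sqrt K\stwo)>0$. The bound \eqref{eq:old} gives $\pf\le\pe$ when $K\ge8\xi^{-2}\log(n\cC_s/\pe)$. By Theorem~\ref{thm:main} and $(x+y)^2\le2x^2+2y^2$, it also suffices that
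\[
K\ge\frac{16}{\xi^2}\left(\log\frac{n|\cS|^2}{\pe}+\eta^2\log\cC_s\right).
\]
Under the ERC, we obtain the condition announced in the introduction.

\begin{cor}\label{cor:K}
Assume the ERC and $\alpha\,\SNR>\nu\omega$. If \eqref{eq:intro2} holds, then SOMP recovers $\cS$ in $|\cS|$ iterations with probability at least $1-\pe$.
\end{cor}

\begin{proof}
Put $z:=\alpha\,\SNR$. Homogeneity of $h$ and Lemma~\ref{lem:fold}(a) give
\[
\frac{\Delta_*}{\sqrt K\stwo}=h(z,\rho\omega)-\beta\omega\ge\beta\Big(\sqrt{z^2+\rho^2\omega^2}-\omega\Big)\ge\beta\,\frac{z^2-\nu^2\omega^2}{z+2\omega}.
\]
Apply Theorem~\ref{thm:erc}(b) with $s=|\cS|-1$, and note that $56/\beta^2=28\pi<88$.
\end{proof}

The right-hand side of \eqref{eq:intro2} decreases with $\SNR$ and increases with $\omega$. For fixed $\bPhi$ and $\cS$, it follows that $\pf\to0$ exponentially fast as $K\to\infty$, provided that $\alpha\inf_K\SNR>\nu\sup_K\omega$.

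For example, if $\delta\le1/(4\sqrt{|\cS|})$, then Lemma~\ref{lem:rip} gives $\theta<0.43$ and $\alpha>2/5$. The floor $\nu\omega/\alpha$ is then below $\omega/\sqrt{|\cS|}$, whereas the floor in \cite{DLJH} exceeds $0.79\,\omega$.

For white noise and $2\nu\le\alpha\,\SNR\le1$, condition \eqref{eq:intro2} asks for a number of channels of order $(\alpha\,\SNR)^{-4}\log(n/\pe)$. At low SNR, the lower bound of \cite[Theorem~1]{KLW} shows that every estimator needs order $\SNR^{-4}\log(n-|\cS|)$ channels, even when $\bPhi=\bsy I$.

\section{Sharpness of the bounds}\label{sec:sharp}

We test the bounds on explicit instances, whose constructions are in the Appendix.

\begin{thm}\label{thm:sharp}
\begin{itemize}
\item[(a)] For every $\mu\in[0,1)$, there is an instance with this value of $\mu$, with $K=1$ and with $s=0$, such that $\log\pf\sim-\Delta^2/(4(1+\mu)\sigma_1^2)$ as $\sigma_1\to0$.
\item[(b)] Let $\eta_s\in(0,1/4]$ satisfy $\eta_s^2s/\log s\to\infty$ as $s\to\infty$. There are instances with $|\cS|=80s$, $n=|\cS|+1$ and $\eta\le\eta_s$ that satisfy \eqref{eq:H} with $\Gamma=4/3$, $\psi=1$ and $\tau_X=\tau$, and for which
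\[
\Delta_0\ge\tfrac1{84}\,\eta_s\stwo\sqrt{\log\cC_s}\quad\text{for all large }s,\qquad\text{yet}\qquad\pf\to1 .
\]
\item[(c)] For every $\nu\in(0,1)$, there are instances with this value of $\nu$, with $|\cS|=2$, $s=1$, $\theta=0$, $\alpha=1-\nu$, $\omega=1$ and $\SNR=\nu$, such that $\pf\to1$ as $K\to\infty$.
\end{itemize}
\end{thm}

These statements have the following consequences.
\begin{itemize}
\item By (a), the constant $4(1+\mu)$ in Theorem~\ref{thm:main} is optimal for every $\mu<1$.
\item By (b), the loss $2\eta\stwo\sqrt{2\log\cC_s}$ cannot be reduced by more than a constant factor. The choice $\eta_s=1/4$ makes $\Delta_0^2/\stwo^2$ of order $|\cS|$. Under \eqref{eq:H} alone, the factor $\cC_s$ in \eqref{eq:old} therefore cannot be replaced by one that is subexponential in $|\cS|$, whatever constant replaces $8$. A further assumption, such as the ERC, is needed.
\item By (c) with small $\nu$, the condition $\alpha\,\SNR>\nu\omega$ cannot be weakened to $\alpha\,\SNR>(1-\epsilon)\nu\omega$ for any fixed $\epsilon>0$.
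\end{itemize}

\section{Conclusion}

The dependence between the supports chosen by SOMP and the noise reduces the usable gap by at most a constant times $\eta\stwo\sqrt{\log\cC_s}$, and this order is attained. Under the ERC, the loss disappears, and logarithmically many channels suffice at a fixed margin above the floor $\nu\omega/\alpha$. We do not claim that the constant $56$ or the polynomial prefactors are optimal. The floor is shown to be sharp only up to the factor $1-\nu$, and the instances of Theorem~\ref{thm:sharp}(b) use unequal noise variances and $s$ proportional to $|\cS|$.

\appendix
\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:rip}}

The inequality $\nu\le\eta$ is immediate. For $i\in\cS$ and $j\notin\cS$, choose $i'\in\cS\setminus i$. Then $|\langle\bphi_i,\bphi_j\rangle|\le\|\bsy P_{\cS\setminus i'}\bphi_j\|_2\le\eta$.

Let $\bsy v$ and $\bsy v'$ have disjoint supports of total size at most $|\cS|$, with $\|\bPhi\bsy v\|_2=\|\bPhi\bsy v'\|_2=1$. Put $x:=\langle\bPhi\bsy v,\bPhi\bsy v'\rangle$ and $y:=\|\bsy v\|_2^2+\|\bsy v'\|_2^2$. Applying the definition of $\delta$ to $\bsy v\pm\bsy v'$ gives $2+2x\le(1+\delta)y$ and $2-2x\ge(1-\delta)y$. Hence $x\le\delta$. Taking supports in $\cS\setminus i$ and $\{l\}$ gives $\eta\le\delta$.

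For $j\notin\cS$, the vector $\bPhi_{\cS\setminus i}^\T\bphi_j$ is an off-diagonal block of a Gram matrix of $|\cS|$ atoms, so its $\ell_2$ norm is at most $\delta$. Summing the squares over $i\in\cS$ gives $(|\cS|-1)\|\bPhi_\cS^\T\bphi_j\|_2^2\le|\cS|\delta^2$. The bound on $\theta$ follows from $\|\bsy a^j\|_1\le\sqrt{|\cS|}\,\|\bPhi_\cS^\T\bphi_j\|_2/(1-\delta)$.

Finally, $(1-\delta^2)\bsy G^{-1}-\bsy I$ has its eigenvalues in $[-\delta,\delta]$. Each of its rows thus has $\ell_1$ norm at most $\delta\sqrt{|\cS|}$, which gives the bound on $\psi_*$.\qed

\subsection{Proof of Lemma~\ref{lem:fold}}

(a) By symmetry, homogeneity and continuity, we may take $r=1$ and $b\ge0$. The upper bound follows from $h(0,1)=\beta$ and $h_1(b,1)\le\beta b$. The two sides of the lower bound agree at $b=0$, so it is enough to compare their derivatives, that is, to show
\[
\beta\int_0^be^{-x^2/2}\,dx\ge\beta\int_0^b(1+x^2)^{-3/2}\,dx=\frac{\beta b}{\sqrt{1+b^2}} .
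\]
By concavity, $3\log(1+y)\ge y$ on $[0,4]$. For $b\le2$, the inequality therefore holds between the integrands. For $b\ge2$, the left side is at least $\Pb[|g|\le2]>0.95>\beta$.

(b) Put $\theta':=\sum_i|a_i|$ and $M:=\max_iN_\rho(\bsy v_i)$. Then $M\ge h(\gamma,\rho\sone)\ge\rho\beta\sone$. Write
\[
\Big(\sum_ia_i\bsy v_i,\,1\Big)=\sum_i|a_i|\,\big(\mathrm{sign}(a_i)\bsy v_i,\,\rho\big)+(\bsy0,\,1-\theta'\rho).
\]
The seminorm property gives
\[
N_1\Big(\sum_ia_i\bsy v_i\Big)\le\theta'(M-\rho\beta\sone)+\beta\sone\le\theta(M-\rho\beta\sone)+\beta\sone .
\]
The difference to be bounded is thus at least $(1-\theta)h(\gamma,\rho\sone)+h(0,\theta\rho\sone)-\beta\sone$. The triangle inequality for $h$ concludes.\qed

\subsection{Proof of Lemma~\ref{lem:alg}}

We have $\bphi_j=\bsy q_j+\bPhi_\cS\bsy a^j$. We also have $\rho_l^{-2}\bsy q_l=\sum_{i\in\cS}(\bsy G^{-1})_{li}\bphi_i$. Indeed, both sides lie in $\mathcal R(\bPhi_\cS)$, have inner product $1$ with $\bphi_l$, and are orthogonal to the other correct atoms. Taking squared norms gives $\rho_l^{-2}=(\bsy G^{-1})_{ll}$.

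Now apply $\bsy Y^\T(\bsy I-\bsy P_A)$ to both identities. The projector $\bsy I-\bsy P_A$ fixes $\bsy q_j$ and $\bsy q_l$, and it annihilates the atoms indexed by $A$. Since $\bsy Y^\T\bsy q_j=\bsy w_j$ and $\bsy Y^\T\bsy q_l=\rho_l^2\bsy x^l+\bsy w_l$, we obtain \eqref{eq:alg}.\qed

\subsection{Proof of Lemma~\ref{lem:loo}}

(a) We use induction on the iteration. Suppose that both runs have the support $\cS_{t'}$, with $t'<t$. The index $j_{t'}$ is the smallest maximizer over $[n]\setminus\cS_{t'}$, and it lies in $\cS\setminus l$. It is therefore also the smallest maximizer over $(\cS\setminus l)\setminus\cS_{t'}$.

(b) The auxiliary run only evaluates $f_i(A)$ with $A\cup\{i\}\subseteq\cS\setminus l$. In that case $\bsy u_i(A)\in\mathcal R(\bPhi_{\cS\setminus l})$, so $f_i(A)$ is $\cF_l$-measurable. Likewise, $\bsy d_l(A)=\bsy b_l(A)+\bsy E^\T(\bsy P_{\cS\setminus l}-\bsy P_A)\bphi_l$ is $\cF_l$-measurable.

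(c) The vector $\bsy q_l$ is orthogonal to $\mathcal R(\bPhi_{\cS\setminus l})$, and the columns of $\bsy Z$ are independent standard Gaussian vectors.\qed

\subsection{Proof of Lemma~\ref{lem:select}}

Put $x:=\sqrt{2\log J}$ and $\lambda:=y/L^2$. If $\lambda L_0\ge x$, a union bound shows that the probability is at most
\[
\exp\left[\frac{x^2}2-\frac{(L_0x+y)^2}{2L^2}\right]\le\exp\left[\frac{x^2}2-\lambda L_0x-\frac{y^2}{2L^2}\right]\le e^{-y^2/(2L^2)} .
\]

Suppose now that $\lambda L_0<x$. Each $\overline W_\iota:=\Ex[W_\iota\mid\bsy U]$ is a centered $L_0$-Lipschitz function of $\bsy U$. If $L_0>0$, Jensen's inequality with $\lambda':=x/L_0>\lambda$ gives
\[
\Ex\,e^{\lambda\max_\iota\overline W_\iota}\le\Big(\sum_\iota\Ex\,e^{\lambda'\overline W_\iota}\Big)^{\lambda/\lambda'}\le\big(e^{x^2}\big)^{\lambda/\lambda'}=e^{\lambda L_0x}.
\]
If $L_0=0$, the same bound holds because $\overline W_\iota=0$. Given $\bsy U$, the index $\iota(\bsy U)$ is fixed, and $W_{\iota(\bsy U)}-\overline W_{\iota(\bsy U)}$ is $L$-subgaussian. Hence $\Ex\exp(\lambda W_{\iota(\bsy U)})\le\exp(\lambda^2L^2/2+\lambda L_0x)$. Markov's inequality bounds the probability by $\exp(\lambda^2L^2/2-\lambda y)=e^{-y^2/(2L^2)}$.\qed

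\subsection{Proof of Theorem~\ref{thm:one}}

For $i\in\cS$, $j\notin\cS$ and a deterministic set $A\subseteq\cS\setminus i$ of size $t$, put
\[
W_{ij}(A):=f_j(A)-f_i(A)-\Ex[f_j(A)-f_i(A)] .
\]
We have $\|\bsy u_j\pm\bsy u_i\|_2^2\le\|\bphi_j\pm\bphi_i\|_2^2\le2(1+\mu)$. By \eqref{eq:lip}, $W_{ij}(A)$ is $L$-Lipschitz in $\bsy Z$, with $L:=\sqrt{2(1+\mu)}\,\stwo$.

Split $\bsy Z$ into $\bsy U:=\bsy P_{\cS\setminus i}\bsy Z$ and $\bsy V:=\bsy Z-\bsy U$. These are independent standard Gaussian vectors in orthogonal subspaces of $\R^{m\times K}$. For $l\in\{i,j\}$, the vector $\bsy P_{\cS\setminus i}\bsy u_l=(\bsy I-\bsy P_A)\bsy P_{\cS\setminus i}\bphi_l$ has norm at most $\eta$. Applying \eqref{eq:lip} to these two vectors, with $\bsy V$ fixed, shows that $W_{ij}(A)$ is $L_0$-Lipschitz in $\bsy U$, with $L_0:=2\eta\stwo$.

For each admissible $A$, fix an index $i(A)$ that maximizes $\Ex f_i(A)$ over $\cS\setminus A$. Suppose that the first error occurs at iteration $t$, with $\cS_t=A$ and $j_t=j$. Then $f_j(A)\ge f_{i(A)}(A)$, and therefore
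\begin{equation}\label{eq:dev}
W_{i(A)j}(A)\ge\Delta .
\end{equation}
A union bound over $A$ and $j$ gives the first estimate.

By Lemma~\ref{lem:loo}(a), we also have $A=A_t^{(i(A))}$ in \eqref{eq:dev}. The error thus implies that $W_{ij}(A_t^{(i)})\ge\Delta$ for one of the $|\cS|(n-|\cS|)$ pairs $(i,j)$. For a fixed pair, $A_t^{(i)}$ is a function of $\bsy U$ with at most $J$ values. If $y:=\Delta-L_0\sqrt{2\log J}$ is positive, Lemma~\ref{lem:select} bounds the probability of this event by $Q(y)$. Otherwise $Q(y)=1$ and the bound is trivial. Summing over the pairs gives the second estimate.\qed

\subsection{Proof of Lemma~\ref{lem:interp}}

Write $a_i:=a_i^j$. Sums over $i$ and $l$ run over $B$. For $\zeta\in[0,1]$, define
\[
\bsy p(\zeta):=\sum_ia_i(\bsy u_i-\zeta\bsy q_i),\qquad r(\zeta):=\sqrt{1-\|\bsy p(\zeta)\|_2^2},
\]
\[
\bsy v(\zeta):=\sum_ia_i(\bsy c_i-\zeta\bsy w_i)=\sum_ia_i\bsy b_i+\bsy E^\T\bsy p(\zeta).
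\]
The functions $\bsy p$ and $r$ are deterministic.

\emph{Step 1: geometry.} For $i,l\in B$, we have $\langle\bsy u_i,\bsy q_i\rangle=\rho_i^2$, and $\langle\bsy u_l,\bsy q_i\rangle=0$ if $l\ne i$. Put $\chi:=\sum_l|a_l|\rho_l$. Then
\[
|\langle\bsy p,\bsy q_i\rangle|=\Big|(1-\zeta)a_i\rho_i^2-\zeta\sum_{l\ne i}a_l\langle\bsy q_l,\bsy q_i\rangle\Big|\le\chi .
\]
Moreover, $\|\bsy u_l-\zeta\bsy q_l\|_2^2\le1-\zeta(2-\zeta)\rho_l^2$. Since $\sum_l|a_l|\le\theta<1$, two uses of the Cauchy--Schwarz inequality give
\[
\|\bsy p\|_2^2\le\sum_l|a_l|\,\|\bsy u_l-\zeta\bsy q_l\|_2^2\le\theta-\zeta(2-\zeta)\sum_l|a_l|\rho_l^2\le\theta-\zeta(2-\zeta)\chi^2 .
\]
Hence $r$ is positive and smooth on $[0,1]$, and
\begin{equation}\label{eq:arc}
\int_0^1\frac{|\langle\bsy p,\bsy q_i\rangle|}{r}\,d\zeta\le\int_0^1\frac{d\zeta}{\sqrt{\zeta(2-\zeta)}}=\frac\pi2 .
\end{equation}

\emph{Step 2: interpolation.} By \eqref{eq:alg}, $\bsy v(0)=\bsy d_j$. By definition, $\bsy v(1)=\sum_ia_i\bsy d_i$. The decomposition $\bsy u_j=\bsy q_j+\bsy p(0)$ is orthogonal, so $r(0)\ge\rho_j$. Also $r(1)\le1$. Therefore
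\[
N_{\rho_j}(\bsy d_j)-N_1\Big(\sum_ia_i\bsy d_i\Big)\le N_{r(0)}(\bsy v(0))-N_{r(1)}(\bsy v(1)) .
\]
Channels with $\sigma_k=0$ contribute nothing to the right-hand side, and we omit them below. We have $\bsy v'=-\sum_ia_i\bsy w_i$ and $r'=\sum_ia_i\langle\bsy p,\bsy q_i\rangle/r$. By the fundamental theorem of calculus, the right-hand side equals $\sum_ia_iT_{ij}(A)$, where
\[
T_{ij}(A):=\sum_k(D_{ik}-H_{ik}),\qquad D_{ik}:=w_{i,k}\int_0^1h_1\,d\zeta,\qquad H_{ik}:=\sigma_k\int_0^1\frac{\langle\bsy p,\bsy q_i\rangle}{r}\,h_2\,d\zeta .
\]
Here $h_1$ and $h_2$ are evaluated at $(v_k(\zeta),r(\zeta)\sigma_k)$. This proves the inequality of the lemma.

\emph{Step 3: centering.} Fix $i\in B$. From now on, all expectations are conditional on $\cF_i$. The vector $\bsy p$ lies in $\mathcal R(\bPhi_\cS)$, which is the orthogonal sum of $\mathcal R(\bPhi_{\cS\setminus i})$ and $\R\bsy q_i$. Hence $v_k(\zeta)$ is the sum of an $\cF_i$-measurable term and $\rho_i^{-2}\langle\bsy p,\bsy q_i\rangle w_{i,k}$. Given $\cF_i$, the pair $(D_{ik},H_{ik})$ is thus a function of $w_{i,k}$ alone, and these pairs are independent over $k$. Gaussian integration by parts and \eqref{eq:deriv} give, for each $\zeta$,
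\[
\Ex[w_{i,k}h_1]=\rho_i^2\sigma_k^2\cdot\frac{\langle\bsy p,\bsy q_i\rangle}{\rho_i^2}\cdot\frac{\Ex h_2}{r\sigma_k}=\sigma_k\frac{\langle\bsy p,\bsy q_i\rangle}{r}\,\Ex h_2 .
\]
Integrating over $\zeta$ yields $\Ex D_{ik}=\Ex H_{ik}$.

\emph{Step 4: tails.} We have $|D_{ik}|\le|w_{i,k}|$. Let $D'_{ik}$ be a conditionally independent copy of $D_{ik}$. Jensen's inequality, symmetry and the convexity of $\cosh$ give
\[
\Ex e^{\lambda(D_{ik}-\Ex D_{ik})}\le\Ex\cosh\big(\lambda(D_{ik}-D'_{ik})\big)\le\Ex\cosh(2\lambda D_{ik})\le\Ex\cosh(2\lambda w_{i,k})\le e^{2\lambda^2\sigma_k^2}.
\]
So $D_{ik}-\Ex D_{ik}$ is $2\sigma_k$-subgaussian. By \eqref{eq:arc} and $0\le h_2\le\beta$, we have $|H_{ik}|\le\sqrt{\pi/2}\,\sigma_k$. By Hoeffding's lemma \cite[Lemma~2.2]{BLM}, $H_{ik}-\Ex H_{ik}$ is $\sqrt{\pi/2}\,\sigma_k$-subgaussian. H\"older's inequality shows that subgaussian parameters are subadditive, even for dependent variables. With Step~3, it follows that $D_{ik}-H_{ik}$ is $\kappa\sigma_k$-subgaussian. Independence over $k$ completes the proof.\qed

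\subsection{Proof of Theorem~\ref{thm:erc}}

(a) Suppose that the first error selects $j\notin\cS$ from the admissible support $A$. Put $B:=\cS\setminus A$ and $M:=\max_{i\in B}f_i(A)$, and take any $l\in B$. By \eqref{eq:alg},
\[
M\le f_j(A)\le\|\bsy w_j\|_1+\theta M\qquad\text{and}\qquad\psi_*\|\bsy x^l+\rho_l^{-2}\bsy w_l\|_1\le M .
\]
Hence $F_{jl}:=\|\bsy w_j\|_1-\alpha\|\bsy x^l+\rho_l^{-2}\bsy w_l\|_1\ge0$. This variable does not involve $A$, and $\Ex F_{jl}\le\beta\sone-\alpha\tau$. The vectors $\bsy q_j$ and $\alpha\rho_l^{-2}\bsy q_l$ are orthogonal. Their norms are at most $1$, because $\alpha\le\psi_*\le1/(\bsy G^{-1})_{ll}=\rho_l^2$. By \eqref{eq:lip}, $F_{jl}$ is $\sqrt2\stwo$-Lipschitz. A union bound over the pairs $(j,l)$ proves (a).

(b) Put $y:=\Delta_*/(2+\kappa)$. Consider the following inequalities, for all $0\le t\le s$, $i\in\cS$, $j\notin\cS$ and $l\in\cS\setminus i$:
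\begin{align}
f_i(A)&>N_{\rho_i}(\bsy d_i(A))-y&&\text{at }A=A_t^{(i)},\label{eq:e1}\\
f_j(A)&<N_{\rho_j}(\bsy d_j(A))+y&&\text{at }A=A_t^{(j)},\label{eq:e2}\\
a_i^j\,T_{ij}(A)&\le|a_i^j|\,\kappa y&&\text{at }A=A_t^{(i)},\label{eq:e3}\\
\pm\langle\mathrm{sign}(\bsy x^l),\bsy w_i\rangle&\le y.&&\label{eq:e4}
\end{align}
Each of them fails with probability at most $\exp(-y^2/(2\stwo^2))$. For \eqref{eq:e1}, condition on $\cF_i$. By Lemma~\ref{lem:loo}, this fixes $A$ and $\bsy d_i(A)$. Then $f_i(A)=\|\bsy d_i(A)+\bsy w_i\|_1$ is a $\stwo$-Lipschitz function of a standard Gaussian vector, with mean $N_{\rho_i}(\bsy d_i(A))$. The same argument with $\cF_j$ handles \eqref{eq:e2}. For \eqref{eq:e3}, condition on $\cF_i$, which fixes $A$, and use Lemma~\ref{lem:interp}. In \eqref{eq:e4}, the left side is a centered normal variable of variance at most $\stwo^2$.

The number of inequalities is at most
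\[
n|\cS|+(n-|\cS|)|\cS|^2+2|\cS|(|\cS|-1)\le2n|\cS|^2 ,
\]
and $2(2+\kappa)^2<56$. It remains to show that SOMP makes no error when all of them hold.

Assume inductively that $A:=\cS_t\subseteq\cS$, with $t\le s$, and put $B:=\cS\setminus A$. By Lemma~\ref{lem:loo}(a), $A=A_t^{(l)}$ for \emph{every} $l\notin A$. Thus \eqref{eq:e1}--\eqref{eq:e3} hold at this one set $A$, for all $i\in B$ and $j\notin\cS$.

Take $l\in B$ and substitute $\bsy c_i=\bsy d_i+\bsy w_i$ in the second identity of \eqref{eq:alg}. The terms in $\bsy w_l$ cancel, which leaves
\[
\bsy x^l=\sum_{i\in B}(\bsy G^{-1})_{li}\,\bsy d_i+\sum_{i\in B\setminus l}(\bsy G^{-1})_{li}\,\bsy w_i .
\]
Take the inner product with $\mathrm{sign}(\bsy x^l)$ and use \eqref{eq:e4}. With $\gamma:=\max_{i\in B}\|\bsy d_i\|_1$, we get $\psi_*\tau\le\gamma+y$. On $[0,\infty)$, $h$ is non-decreasing and $1$-Lipschitz in its first argument. Hence
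\[
h\big((1-\theta)\gamma,\rho\sone\big)-\beta\sone\ge\Delta_*-(1-\theta)y .
\]
Now let $j\notin\cS$. We use \eqref{eq:e1}--\eqref{eq:e3}, $\rho_i\ge\rho$ and Lemma~\ref{lem:interp}, and then Lemma~\ref{lem:fold}(b):
\begin{align*}
\max_{i\in B}f_i(A)-f_j(A)&>\max_{i\in B}N_\rho(\bsy d_i)-N_1\Big(\sum_{i\in B}a_i^j\bsy d_i\Big)-(2+\theta\kappa)y\\
&\ge\Delta_*-(3-\theta+\theta\kappa)y=(1-\theta)(\kappa-1)y>0 .
\end{align*}
Iteration $t$ therefore selects a correct atom.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Each construction has a single incorrect atom, denoted by $\bphi_0$, and $\bsy o$ is a unit vector orthogonal to all the correct atoms. If $m<n$ is desired, one may duplicate $\bphi_0$. This changes neither $\pf$ nor any parameter other than $n$.

(a) Choose an integer $J\ge9$ with $\mu^2(1+16/J)\le1$. Take orthonormal correct atoms $\bphi_1,\dots,\bphi_{J+1}$, with coefficients $1,\frac14,\dots,\frac14$, and set
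\[
\bphi_0:=\mu\bphi_1-\frac{4\mu}J\sum_{i=2}^{J+1}\bphi_i+\sqrt{1-\mu^2(1+16/J)}\;\bsy o .
\]
The noiseless measurement $\bsy y_0$ is orthogonal to $\bphi_0$, so $\Delta\to1$ as $\sigma_1\to0$. Let $\bsy y_\lambda:=\bsy y_0-\lambda(\bphi_0+\bphi_1)/(2+2\mu)$. Then
\[
\langle\bphi_0,\bsy y_\lambda\rangle=-\frac\lambda2,\qquad\langle\bphi_1,\bsy y_\lambda\rangle=1-\frac\lambda2,\qquad0<\langle\bphi_i,\bsy y_\lambda\rangle\le\frac14+\frac\lambda J\quad(i\ge2).
\]
For $1<\lambda<2$, SOMP therefore selects $\bphi_0$ whenever the measurement lies in a small ball around $\bsy y_\lambda$. Integrate the Gaussian density over such a ball, and then let its radius tend to $0$ and $\lambda$ tend to $1$. This gives
\[
\liminf_{\sigma_1\to0}\sigma_1^2\log\pf\ge-\tfrac12\|\bsy y_1-\bsy y_0\|_2^2=-\frac1{4(1+\mu)} .
\]
Theorem~\ref{thm:main} gives the matching upper bound.

(b) \emph{Construction.} Let $\cS$ be the disjoint union of two sets $\cS_+$ and $\cS_-$ of size $40s$, and let the correct atoms be orthonormal. Put
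\[
\epsilon:=\frac{\eta_s}{\sqrt{80s}},\qquad M:=2\epsilon s=\eta_s\sqrt{s/20},\qquad
\bphi_0:=\epsilon\sum_{i\in\cS_+}\bphi_i-\epsilon\sum_{i\in\cS_-}\bphi_i+\sqrt{1-\eta_s^2}\;\bsy o .
\]
Then $\eta\le\eta_s$ and $M/\sqrt{\log s}\to\infty$. Let $R\ge80s$ be a power of two, and let $\bsy v_i\in\{\pm1\}^R$, $i\in\cS$, be distinct rows of a Hadamard matrix. Take $K=R+1$, $\bsy\sigma=(1,0,\dots,0)$ and
\[
\bsy x^i:=(1,\ M_i\bsy v_i/R),\qquad M_i:=M\ \text{ on }\cS_+,\qquad M_i:=M/2\ \text{ on }\cS_- .
\]

\emph{The hypotheses hold.} For admissible $A$, we have $\gamma_{\mathrm c}(A)=1+M\ge\tau=1+M/2$. The first entry of $\bsy b_0(A)$ has modulus at most $\epsilon s=M/2$. By orthogonality of the $\bsy v_i$, the other $R$ entries have $\ell_2$ norm at most $\epsilon M\sqrt{80s/R}$, hence $\ell_1$ norm at most $\eta_sM\le M/4$. Thus $\gamma_{\mathrm w}(A)\le3M/4$, and \eqref{eq:H} holds with the stated parameters. It follows that $\Delta_0\ge M/8-1$. The standard estimate $\cC_s\le(e|\cS|/s)^s=(80e)^s$ gives $\sqrt{\log\cC_s}\le2.33\sqrt s$. Since $8\sqrt{20}\cdot2.33<84$ and $M\to\infty$, the lower bound on $\Delta_0$ holds for large $s$.

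\emph{SOMP fails.} For $A\subseteq\cS$ and $i\in\cS\setminus A$, we have $f_i(A)=M_i+|z_i|$. Here $z_i$ is the first entry of $\bsy c_i(\emptyset)$, and the $z_i$ are independent $\mathcal N(1,1)$ variables. The first entry $z_0$ of $\bsy c_0(\emptyset)$ is $\mathcal N(0,1)$. Let $\mathcal D:=\{i\in\cS_+:|z_i|>3\}$. With $\varphi$ the standard normal density, we have, for $i\in\cS$,
\[
\Pb[|z_i|>3]=\Pb[g>2]+\Pb[g>4]<0.023,
\]
\[
\Ex\big[z_i\mathbf 1_{|z_i|>3}\big]=\Pb[g>2]+\Pb[g>4]+\varphi(2)-\varphi(4)>0.076 .
\]
By the law of large numbers and Gaussian tail bounds, the following hold with probability tending to $1$:
\[
|\mathcal D|\le s,\qquad\sum_{i\in\mathcal D}z_i\ge3s,\qquad\max_{i\in\cS_-}|z_i|\le M/2,\qquad|z_0|\le M/4 .
\]
On this event, the atoms of $\mathcal D$ have metrics above $M+3$ until they are selected, while all other correct atoms have metrics at most $M+3$. Unless it has already erred, SOMP therefore has the support $\mathcal D$ at iteration $|\mathcal D|\le s$. At that iteration,
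\[
f_0(\mathcal D)\ge\Big|z_0-\epsilon\sum_{i\in\mathcal D}z_i\Big|\ge\frac{3M}2-\frac M4>M+3
\]
as soon as $M>12$. The incorrect atom is then selected.

(c) Let $\cS=\{1,2\}$, $\langle\bphi_1,\bphi_2\rangle=\nu$ and $\bphi_0=\bsy o$. Take $\sigma_k=1$ and $X_{1,k}=X_{2,k}=\nu$ for all $k$. Then $\theta=0$, $\|\bsy G^{-1}\|_{\infty\to\infty}=1/(1-\nu)$, $\omega=1$ and $\SNR=\nu$. Let $A$ be $\{1\}$ or $\{2\}$, and let $i$ be the other correct index. By the law of large numbers, $f_0(A)/K\to\beta$ and $f_i(A)/K\to h(\rho^2\nu,\rho)$ in probability. Lemma~\ref{lem:fold}(a) and $\rho\le1-\nu^2/2$ give
\[
h(\rho^2\nu,\rho)=\rho\,h(\rho\nu,1)\le\beta(1-\nu^2/2)(1+\nu^2/2)<\beta .
\]
With probability tending to $1$, the incorrect atom thus wins at iteration $1$ after either correct first choice.\qed

\end{document}
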